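# The Perplexity Information Bottleneck Lagrangian and the Limits of Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) curve gives the largest information $I(T;Y)$ about a label $Y$ that a representation $T$ of $X$ can keep at each rate $I(X;T)$. It is usually drawn by optimizing a list of objectives fixed in advance. The convex IB Lagrangians $I(T;Y)-\beta u(I(X;T))$ can reach every point on the increasing part of the curve, but the best function $u$ and the number of optimizations needed were left open. We determine this number, with its leading constant, for $m$ classes, arbitrary finite inputs and accuracy $\epsilon$, as $m\to\infty$ and $\epsilon\to0$. We show that (i) the ordinary IB Lagrangian needs $(\ln m)^2/(8\epsilon)$ optimizations; (ii) convex IB Lagrangians need $(\ln m)^{3/2}/(3\sqrt\epsilon)$, even if each run has its own $u$, and $u(r)=r^2$ already attains this; and (iii) replacing the conditional entropy of the label by its perplexity lowers the number to $\ln m/(2\sqrt\epsilon)$, which is optimal among all concave objectives. When $\epsilon=m^{-o(1)}$, even full knowledge of the source saves only a further factor of $\sqrt2$, and two rounds of optimization achieve that saving. The proofs rest on a Kraft-type inequality, with a converse, that describes the IB curves of $m$-class problems.

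## 1 Introduction

Let $X$ be a random variable on a finite alphabet of any size, and let $Y$ be a label with at most $m\ge2$ values. We call $(X,Y)$ an *$m$-class source*. Information is measured in nats, and $M=\ln m$. A *representation* is a variable $T$ satisfying $Y\leftrightarrow X\leftrightarrow T$. Its rate, relevance and loss are
$$r_T=I(X;T),\qquad i_T=I(T;Y),\qquad \ell_T=I(X;Y)-i_T .$$

**Definition 1 (IB curve).** *The IB curve of a source is $f(r)=\max\{i_T: r_T\le r\}$, for $r\ge0$* (Tishby et al., 2000).

The achievable pairs $(r_T,i_T)$ form a compact convex set, so $f$ is concave and nondecreasing (Witsenhausen and Wyner, 1975).

**Definition 2 (Convex IB Lagrangian).** *For a convex nondecreasing $u$ and $\beta\ge0$, the convex IB Lagrangian is $i_T-\beta u(r_T)$. The choices $u(r)=r$, $r^2$ and $e^{\eta r}$ give the linear, squared and exponential IB Lagrangians.*

Kolchinsky et al. (2019) introduced the squared Lagrangian because the linear one cannot tell apart the points of a straight piece of $f$. Rodríguez Gálvez et al. (2020) showed that any increasing, strictly convex $u$ does the same job, and that a steep $u$ approximately reaches a prescribed rate in one run. When the curve is unknown, they also propose drawing it from several multipliers in a fixed range. They observe that $u$ should be neither almost linear nor too steep, and they give heuristic advice on this balance. Here we ask what the best choice is, and whether their family contains the best objective.

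Other work shortens the search by estimating the useful range of multipliers (Wu et al., 2019), by tracking solutions along a differential equation (Agmon, 2023), or by solving a Taylor approximation of the variational objective for all multipliers at once (Kudo et al., 2024). To our knowledge, the number of optimizations that an $m$-class problem requires has not been determined.

The closest quantitative results concern general convex curves. The sandwich and chord algorithms approximate a curve of length $L$ with $O(\sqrt{L/\epsilon})$ adaptively chosen linear objectives (Rote, 1992; Daskalakis et al., 2016). For an IB curve, $L$ can be of order $H(X)$. Dudley (1974) and Bronshteyn and Ivanov (1975) obtain the exponent $1/2$ without adaptivity, by controlling position and tangent direction together, and we use their idea. The dependence on $m$, the constants and the separations between families of objectives require knowing which curves a label with $m$ values can produce.

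This article contributes the following.

1. We prove a Kraft-type inequality for the IB curves of $m$-class sources, together with a converse.
2. We find the asymptotically exact cost of drawing the curve with convex IB Lagrangians. No choice of functions $u$ improves on the square, and exponential Lagrangians with a fixed $\eta$ need at least the same order of runs as linear ones.
3. We introduce the perplexity IB Lagrangian, which beats the whole convex family by the unbounded factor $\frac23\sqrt{\ln m}$. We show how much room is left beyond it.

Section 2 formalizes the problem, and Section 3 describes the possible curves. Section 4 gives the main theorem and the optimal objectives, and Section 5 concludes. The proofs are in Appendices A–G.

## 2 Drawing the IB curve

For a slope $s\ge0$, let $g(s)=\max_T\{i_T-sr_T\}$. A representation attaining this maximum is *$s$-optimal*. If also $s>0$, we call $(T,s)$ an *optimal pair*. By data processing, the constant representation $T_0$ is $s$-optimal for all $s\ge1$. We abbreviate $r_{T_j},i_{T_j},\ell_{T_j}$ to $r_j,i_j,\ell_j$.

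**Definition 3 (Regret and drawing).** *The regret of $T_1,\dots,T_N$ at slope $s$ is $g(s)-\max_{0\le j\le N}\{i_j-sr_j\}$. These representations form an $\epsilon$-drawing if their regret is at most $\epsilon$ for every $s\ge0$.*

Thus an $\epsilon$-drawing contains a nearly optimal representation for every trade-off. Since $f(r)=\inf_{s\ge0}\{g(s)+sr\}$, this is equivalent to asking that the least concave nondecreasing function above the points $(r_j,i_j)$ be within $\epsilon$ of $f$ everywhere.

**Definition 4 (Concave objective and sweep).** *A concave objective is an upper semicontinuous concave function $\Phi:[0,\infty)^2\to[-\infty,\infty)$ of $(r,i)$ that is finite at the origin, nonincreasing in $r$, and strictly increasing in $i$ wherever it is finite. A sweep is a list of such objectives that depends only on $m$ and $\epsilon$. It is $\epsilon$-accurate if, for every $m$-class source, any choice of one maximizer of $\Phi(r_T,i_T)$ per objective gives an $\epsilon$-drawing.*

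We compare four quantities.

- $N_{\rm lin}$ is the least size of an $\epsilon$-accurate sweep of objectives $i-\beta_jr$.
- $N_{\rm cvx}$ is the same for objectives $i-u_j(r)$. Each convex $u_j$ is chosen freely and may take the value $+\infty$, so hard rate constraints are included.
- $N_{\rm conc}$ is the same for arbitrary concave objectives.
- $N_*$ is the least $N$ such that every $m$-class source has an $\epsilon$-drawing of size at most $N$, however it is found.

Clearly $N_*\le N_{\rm conc}\le N_{\rm cvx}\le N_{\rm lin}$. All our upper bounds use the next lemma, whose first estimate is the usual one for sandwich approximation (Rote, 1992).

**Lemma 1 (Regret between optimal pairs).**

*(a) If $(T_1,s_1)$ and $(T_2,s_2)$ are optimal pairs with $s_1>s_2$, then $r_1\le r_2$ and $i_1\le i_2$. On $[s_2,s_1]$, the regret of $T_1,T_2$ is at most*
$$\tfrac14\min\Big\{(r_2-r_1)(s_1-s_2),\ (i_2-i_1)\ln\frac{s_1}{s_2}\Big\}.$$

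*(b) If $(T_1,s_1)$ is an optimal pair, the regret of $T_1$ on $[0,s_1]$ is at most $\ell_1$.*

*(c) A maximizer of a differentiable objective with $\partial_i\Phi>0$ is $s$-optimal for $s=-\partial_r\Phi/\partial_i\Phi$, evaluated at that maximizer.*

The proof is in Appendix A.

## 3 The information bottleneck in classification scenarios

We call $z=\ln(ms)$ the *level* of a slope $s$. The level limits both the rate already spent and the relevance still missing. Define the increasing function
$$A(z)=\begin{cases}z+\ln(1+z)+3,& z\ge0,\\ 3e^{z/2},& z<0.\end{cases}$$

**Proposition 1 (Budget at a given slope).** *Every optimal pair $(T,s)$ of an $m$-class source satisfies $\ell_T+sr_T\le A(\ln(ms))$.*

The proof, in Appendix B, quantizes the posterior of $Y$. This is the standard way to obtain bounds that do not depend on the input alphabet (Kartowsky and Tal, 2017; Bhatt et al., 2021).

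Different levels also compete with one another. Roughly, a nat of relevance gained at level $z$ uses up a fraction $1/z$ of one common budget, and any allocation within that budget is possible.

**Theorem 1 (Kraft inequality for IB curves).**

*(a) For every $m$-class source and every $D>0$,*
$$\int_{\{r:\,f'(r)>0\}}\frac{f'(r)\,dr}{\max\{\ln(mf'(r)),\,D\}}\ \le\ 1+\frac{4+\ln(1+D)}{D}.$$

*(b) Consider a concave polygon that starts at the origin, has edges of slope $s_p$, level $z_p\ge2$ and rise $a_p>0$, and is constant afterwards. It is the IB curve of an $m$-class source whenever*
$$S:=\sum_p\Big(\frac{a_p}{z_p-1}+s_p\Big)\le1. \tag{1}$$

When all levels are large and the slopes have a small sum, both conditions reduce to $\sum_pa_p/z_p\le1$ up to a vanishing error. Appendix C contains the proof.

## 4 The number of optimizations

**Theorem 2 (Cost of drawing the IB curve).** *As $m\to\infty$ and $\epsilon\to0$, at any relative speed,*
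$$N_{\rm lin}\sim\frac{(\ln m)^2}{8\epsilon},\qquad N_{\rm cvx}\sim\frac{(\ln m)^{3/2}}{3\sqrt\epsilon},\qquad N_{\rm conc}\sim\frac{\ln m}{2\sqrt\epsilon}.$$
*If moreover $\ln(1/\epsilon)=o(\ln m)$, then*
$$N_*\sim\frac{\ln m}{\sqrt{8\epsilon}}.$$
*The lower bounds hold however ties between maximizers are broken.*

The upper bounds are Propositions 2–4, and the lower bounds are discussed in Section 4.3. From now on $0<\epsilon\le1$, and the constants in $O(\cdot)$ are absolute.

### 4.1 The best convex IB Lagrangian

**Proposition 2 (Linear and squared sweeps).**

*(a) $N_{\rm lin}\le\big(M^2+O(M\ln(2+M))\big)/(8\epsilon)$.*

*(b) Let $0\le Z\le M$ and $\bar s=e^Z/m$. There is a sweep of at most $\big(Z^{3/2}+O(Z+1)\big)/(3\sqrt\epsilon)$ squared IB Lagrangians whose maximizers, together with any $\bar s$-optimal representation, have regret at most $\epsilon$ on $[0,\bar s]$.*

Taking $Z=M$ and the constant representation gives $N_{\rm cvx}\le(M^{3/2}+O(M))/(3\sqrt\epsilon)$. The multipliers are constructed in Appendix D.

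This result quantifies the balance noticed by Rodríguez Gálvez et al. (2020, Appendix I). The error in Lemma 1 is a change of rate times a change of slope. A linear objective controls only the slope, and a hard constraint controls only the rate. The square controls both, so its error is quadratic in the grid spacing.

### 4.2 The perplexity IB Lagrangian

The second estimate of Lemma 1 suggests controlling $i$ and $\ln s$ together. The following objective does so.

**Definition 5 (Perplexity IB Lagrangian).** *For $\beta>0$,*
$$\mathcal L_{\rm ppl}(T;\beta)=-e^{-I(T;Y)}-\beta I(X;T).$$

Up to a rescaling of $\beta$, maximizing it means minimizing the perplexity $e^{H(Y|T)}$ plus a linear rate penalty. It belongs to the dual concave family, which Rodríguez Gálvez et al. (2020, Appendix G) list but consider less attractive than the convex one.

**Proposition 3 (Perplexity sweep).** *Let $T_j$ maximize $\mathcal L_{\rm ppl}(\cdot\,;\beta_j)$, where $\beta_j=e^{-4j\sqrt\epsilon}$ and $j=1,\dots,n$.*

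*(a) If $n\ge \ln m/(2\sqrt\epsilon)$, the regret is at most $\epsilon$ at every $s\ge1/m$.*

*(b) If $n\ge\ln(3m/\epsilon)/(2\sqrt\epsilon)$, the $T_j$ form an $\epsilon$-drawing.*

To the sweep in (a) we may add the linear Lagrangian with $\beta=1/m$ and the sweep of Proposition 2(b) with $Z=0$. This gives $N_{\rm conc}\le(M+O(1))/(2\sqrt\epsilon)$.

**Remark 1.** A similar guarantee holds within any restricted class of encoders in which the maxima exist, such as a fixed network architecture. Let $T$ maximize $\mathcal L_{\rm ppl}(\cdot\,;\beta)$ in the class, and let $T'$ be any other member. Put $e^\tau=se^{-i_{T'}}/\beta$ and $x=i_T-i_{T'}$. Optimality gives $s(r_T-r_{T'})\le e^\tau(1-e^{-x})$, and so
$$(i_{T'}-sr_{T'})-(i_T-sr_T)\le e^\tau-e^{\tau-x}-x\le e^\tau-1-\tau .$$
For $s\in[1/m,1]$, one of $\beta_0=1,\beta_1,\dots,\beta_n$ in Proposition 3(a) has $|\tau|\le2\sqrt\epsilon$. The regret relative to the class is therefore at most $2\epsilon+O(\epsilon^{3/2})$.

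A fixed sweep cannot know where a source spends its Kraft budget. A short preliminary round reveals this.

**Proposition 4 (Two rounds).** *As $m\to\infty$, an $\epsilon$-drawing of any $m$-class source can be obtained by maximizing at most $(1+o(1))M/\sqrt{8\epsilon}$ concave objectives in two rounds. The second round depends only on the relevances returned by the first.*

Propositions 3 and 4 are proved in Appendix E.

### 4.3 Why fewer optimizations do not suffice

A *window* is an arc made of two consecutive segments with positive, strictly decreasing slopes. Its *depth* is the vertical distance from its middle vertex to its chord.

**Lemma 2 (One objective per window).** *If an IB curve contains a window of depth greater than $\epsilon$, then every $\epsilon$-drawing has a member whose rate lies strictly inside that window.*

*Now let $F$ be a polygon that starts at the origin and has $2K$ edges with positive, strictly decreasing slopes. Group the edges into $K$ consecutive windows, and suppose each has depth greater than $\epsilon$.*

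1. *If an $m$-class IB curve contains $F$, then $N_*\ge K$.*
2. *If each window lies on some $m$-class IB curve, then $N_{\rm conc}\ge K$.*
3. *If each window does so after a vertical translation, then $N_{\rm cvx}\ge K$.*
4. *If each window does so after an arbitrary translation, then $N_{\rm lin}\ge K$.*

Part 3 identifies the weakness of the convex family. Its preferences do not change when a constant is added to $I(T;Y)$, so it cannot account for the relevance already collected. A convex sweep must therefore be prepared, at every level, for a source that spends its whole Kraft budget there. Appendix F proves the lemma and builds the four polygons needed for Theorem 2.

The exponential Lagrangian was suggested for drawing the curve because its range of multipliers is bounded. In the worst case, it loses the advantage of convexity.

**Proposition 5 (Exponential sweeps).** *Let $m\to\infty$ with $\ln(1/\epsilon)=o(\ln m)$. Every $\epsilon$-accurate sweep of exponential or shifted exponential IB Lagrangians with a common $\eta=\eta(m,\epsilon)>0$ has $\Omega((\ln m)^2/\epsilon)$ objectives.*

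Here a shifted exponential means $u(r)=e^{\eta(r-r^*)}$, where $r^*$ may vary between runs. The proof is in Appendix G.

These results suggest the following choices for drawing an unknown curve.

1. If only the rate term may be changed, use its square.
2. If the prediction term may be changed, use the perplexity with a geometric grid of multipliers.
3. If a second round is affordable, use the procedure of Proposition 4.

## 5 Conclusion

We determined how far the convex IB Lagrangian can be improved as a tool for drawing the IB curve. Within the family, the squared Lagrangian is asymptotically optimal. The perplexity Lagrangian gains an unbounded factor over it, and for $\epsilon=m^{-o(1)}$ only a factor of $\sqrt2$ remains after that.

These are worst-case statements that count exact optimizations, not running time. The gain $\frac23\sqrt{\ln m}$ grows slowly, and we make no empirical claim for small label sets. The lower bounds for particular families concern objectives fixed in advance, whereas the bound on $N_*$ also applies to adaptive methods.

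## A Proof of Lemma 1

(a) The two optimality conditions give $s_2(r_2-r_1)\le i_2-i_1\le s_1(r_2-r_1)$. Hence $r_2\ge r_1$, and $i_2-i_1=c(r_2-r_1)$ for some $c\in[s_2,s_1]$.

The lines $i_1-sr_1$ and $i_2-sr_2$ touch the convex function $g$ at $s_1$ and $s_2$ respectively, and they meet at $s=c$. On $[s_2,s_1]$, $g$ lies below its chord. The gap between that chord and the larger of the two lines is greatest at $c$. So the regret is at most
$$(r_2-r_1)\frac{(s_1-c)(c-s_2)}{s_1-s_2}=(i_2-i_1)\frac{s_1+s_2-c-s_1s_2/c}{s_1-s_2}.$$
The left side is at most $\frac14(r_2-r_1)(s_1-s_2)$. Since $c+s_1s_2/c\ge2\sqrt{s_1s_2}$, the right side is at most $(i_2-i_1)\tanh\big(\frac14\ln\frac{s_1}{s_2}\big)$, and $\tanh x\le x$ for $x\ge0$.

(b) If $T$ is $s$-optimal with $0\le s<s_1$, the same two conditions give $r_T\ge r_1$. The regret is then at most $i_T-i_1\le\ell_1$.

(c) This is the first-order condition for a maximum over the convex set of achievable pairs. ∎

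## B Proof of Proposition 1

An $s$-optimal representation minimizes $\ell+sr$, so it suffices to exhibit one representation $U$ that meets the bound. Pad the label alphabet to size $m$. For $x>0$, put $\kappa=mx$ and
$$U=(n_y)_y,\qquad n_y=\lfloor\kappa\,p(y|X)\rfloor .$$
With $k=\lfloor\kappa\rfloor$, the variable $U$ takes at most $\binom{m+k}{m}\le(1+x)^m(1+1/x)^k$ values. Writing $z=\ln(ms)$, we obtain
$$sr_U\le e^z\big[\ln(1+x)+x\ln(1+1/x)\big]. \tag{2}$$
For any $q\ge0$ with $\sum_yq(y|U)\le1$, we have $\ell_U\le\mathbb E\ln\frac{p(Y|X)}{q(Y|U)}$. The choice $q(y|U)=(n_y+1)/(\kappa+m)$ gives $\ell_U\le\ln(1+1/x)$.

If $z<0$, take $x=e^{-z}$. Using $\ln(1+x)\le\sqrt x$, we get $\ell_U+sr_U\le2e^z+e^{z/2}\le A(z)$.

If $z\ge0$, take $x=e^{-z}/(1+z)$. Then $\ln(1+1/x)\le z+\ln(2+z)\le2z+1$, so (2) gives $sr_U\le2$. Thus $\ell_U+sr_U\le z+\ln(2+z)+2\le A(z)$. ∎

## C Proof of Theorem 1

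(a) Let $z\ge0$ and $s=e^z/m$. Keep the representation $U$ of Appendix B, with $x=e^{-z}/(1+z)$, but use the decoder
$$q(y|U)=\frac{n_y}{2\kappa}+\frac1{2m}.$$
Put $\Lambda=\ln(m\,p(Y|X))$. If $\kappa\,p(Y|X)\ge1$, then $n_Y\ge\kappa\,p(Y|X)/2$, so $p/q\le4$. Otherwise $\Lambda<z+\ln(1+z)$ and $p/q\le2e^\Lambda$. Since $sr_U\le2$ and $2+\ln4\le4$, every $s$-optimal $T$ satisfies
$$\ell_T\le4+\mathbb E\big[\Lambda_+\mathbf 1\{\Lambda<z+\ln(1+z)\}\big]. \tag{3}$$

Let $G(z)$ be the integral of $f'$ over $\{r:f'(r)\le e^z/m\}$. This is the loss of an $s$-optimal representation of least rate, so it obeys (3). Since $1/\max\{w,D\}=\int_D^\infty\mathbf 1\{w\le z\}z^{-2}dz$, the integral in the theorem equals $\int_D^\infty G(z)z^{-2}dz$.

For $z\ge D$ we have $z+\ln(1+z)\le cz$, where $c=1+\ln(1+D)/D$. Therefore
$$\int_D^\infty\frac{G(z)}{z^2}\,dz\le\frac4D+\mathbb E\Big[\mathbf 1\{\Lambda>0\}\,\Lambda\int_{\Lambda/c}^\infty\frac{dz}{z^2}\Big]\le\frac4D+c .$$

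(b) Set
$$K_p=\Big\lceil\frac{a_p}{s_p(z_p-1)}\Big\rceil,\qquad q_p=\lfloor(m-1)s_p\rfloor\ge e^{z_p}-2\ge e^{z_p-1}.$$
Let $X=(X_v)_v$ have independent coordinates, arranged in one group per edge. Group $p$ has $K_p$ coordinates, each on $q_p$ letters and with entropy $a_p/(s_pK_p)$. Such coordinates exist because this entropy is at most $z_p-1\le\ln q_p$.

By (1), $\sum_pK_ps_p\le1$. Let $V$ be independent of $X$. It selects each coordinate $v$ of group $p$ with probability $\pi_v=s_p$, and selects nothing with the remaining probability. Let $Y=(V,X_V)$, or a blank symbol if nothing is selected. The number of labels is at most $1+\sum_pK_pq_p\le m$.

For any representation $T$, the index $V$ is independent of $(X,T)$, so $i_T=\sum_v\pi_vI(T;X_v)$. Independence of the coordinates gives $r_T\ge\sum_vI(T;X_v)$. Hence
$$g(s)\le\sum_v(\pi_v-s)_+H(X_v)=\sum_pa_p(1-s/s_p)_+ ,$$
with equality for $T=(X_v:\pi_v>s)$. The right side is the conjugate of the given polygon, so that polygon is $f$. ∎

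## D Proof of Proposition 2

Let $t_-=-\lceil2\ln(3/\epsilon)\rceil$, so that $A(t_-)\le\epsilon$.

(a) For each integer $n$ with $t_-<n\le\lceil M\rceil$, divide $[n-1,n]$ into $\lceil A(n)/(4\epsilon)\rceil$ equal cells. Use $\beta=e^t/m$ at each grid point $t$.

By Proposition 1, the relevances at the two ends of a cell in $[n-1,n]$ differ by at most $A(n)$. The second estimate of Lemma 1(a) then bounds the regret on that cell by $\epsilon$. Lemma 1(b) covers the slopes below the grid, and $T_0$ covers $s\ge1$. Summing the numbers of cells gives the claim.

(b) We may assume $I(X;Y)>0$, since otherwise $T_0$ has zero regret. Put $\bar A=A(Z)$.

*Times.* Assign to an optimal pair $(T,s)$ of level $z$ the time $t\in(-\infty,\infty]$ defined by
$$r_T/s=m^2\bar Ae^{-2t},\qquad\text{equivalently}\qquad sr_T=\bar Ae^{2(z-t)} .$$
By Lemma 1(a), a pair with a smaller time cannot have a larger slope.

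A maximizer of $i-\beta r^2$ is $s$-optimal for $s=2\beta r_T$. This slope is positive, because a representation of rate zero is not $0$-optimal. Thus the choice $2\beta=e^{2t}/(m^2\bar A)$ produces an optimal pair of time $t$.

If $z\le Z$, Proposition 1 gives $sr_T\le A(z)\le\bar A$, and so $z\le t$. Consequently, such a pair satisfies
$$sr_T\le B(t):=\min\{A(t),\,\bar Ae^{2(Z-t)}\},\qquad \ell_T\le A(t). \tag{4}$$

*The grid.* Let $t_+=\lceil Z+\frac12\ln(\bar A/\epsilon)\rceil$. For each integer $n$ with $t_-<n\le t_+$, let $B_n=\max_{[n-1,n]}B$, and divide $[n-1,n]$ into $k_n=1+\lceil\sqrt{B_n/(4\epsilon)}\,\rceil$ equal cells. Run one squared Lagrangian at each grid time. We have
$$\sum_n\sqrt{B_n}\le\sum_{n\le Z+1}\sqrt{A(n)}+O(\sqrt{\bar A})=\tfrac23Z^{3/2}+O(Z+1),$$
and $t_+-t_-=O((Z+1)/\sqrt\epsilon)$. So the grid has the stated size.

*The regret.* The given pair of slope $\bar s$ has some time $\bar t\ge Z>t_-$. List it first, followed by the runs of time less than $\bar t$ in decreasing order of time. The slopes along this list are nonincreasing, so (4) applies throughout. Consider consecutive members with slopes $s_1>s_2$.

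If the first has time at most $t_+$, both times lie in one cell, of length $h=1/k_n$ for some $n$. The nonnegative numbers $\ln(r_2/r_1)$ and $\ln(s_1/s_2)$ then sum to at most $2h$. Hence
$$(r_2-r_1)(s_1-s_2)\le r_2s_1\ln\frac{r_2}{r_1}\ln\frac{s_1}{s_2}\le B_ne^{2h}h^2\le4\epsilon,$$
where the last step uses $he^h\le h/(1-h)=1/(k_n-1)$.

Otherwise the first member is the given pair and the second has time $t_+$. The same product is then at most $r_2\bar s\le\bar Ae^{2(Z-t_+)}\le\epsilon$.

In both cases, Lemma 1(a) bounds the regret on $[s_2,s_1]$ by $\epsilon$. Below the last slope, Lemma 1(b) and (4) bound it by $A(t_-)\le\epsilon$. ∎

## E Proof of Propositions 3 and 4

Fix $\lambda>0$, and now assign to an optimal pair $(T,s)$ the time $\ln s-\lambda i_T$. By Lemma 1(c), maximizing the concave objective $-e^{-\lambda i}/\lambda-\beta r$ gives an optimal pair of time $\ln\beta$.

Suppose two optimal pairs have slopes $s_1>s_2$ and times that differ by $h$. By Lemma 1(a),
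$$h=\ln(s_1/s_2)+\lambda(i_2-i_1),$$
and both terms are nonnegative. The regret between their slopes is therefore at most
$$\tfrac14(i_2-i_1)\ln\frac{s_1}{s_2}\le\frac{h^2}{16\lambda}. \tag{5}$$

*Proof of Proposition 3.* Take $\lambda=1$. The pair $(T_0,1)$ has time $0$, and run $j$ has time $-4j\sqrt\epsilon$. By (5), the regret is at most $\epsilon$ between consecutive slopes, and hence at every $s\ge s_n$. Moreover, $s_n=\beta_ne^{i_n}\le m\beta_n$.

In case (a), this gives $s_n\le1/m$. In case (b), it gives $ms_n\le(\epsilon/3)^2$. Then $\ell_n\le\epsilon$ by Proposition 1, and Lemma 1(b) covers $[0,s_n]$. ∎

*Proof of Proposition 4.* Let $Q=\lceil\sqrt M\,\rceil$ and $W=M/Q$. In the first round, run linear Lagrangians at the levels $bW$ for $0\le b<Q$, and use the constant representation at level $QW=M$. Also run the sweep of Proposition 2(b) with $Z=0$, which covers $s\le1/m$. This round takes $Q+O(\epsilon^{-1/2})$ runs.

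For $1\le b\le Q$, let $\mu_b\ge0$ be the relevance found at level $(b-1)W$ minus that found at level $bW$. If $\mu_b=0$, the regret between these levels is zero by Lemma 1(a).

Otherwise take $\lambda=W/\mu_b$, so that the times of the two pairs differ by $2W$. Divide this time interval into $k=\lceil\sqrt{W\mu_b/(4\epsilon)}\,\rceil$ equal parts. In the second round, run the $k-1$ objectives at the interior times. By (5), the regret between the two levels is at most $W\mu_b/(4k^2)\le\epsilon$.

The gain $\mu_b$ occurs on a part of the curve with level at most $bW$. Theorem 1(a) with $D=W$ therefore gives $\sum_b\mu_b/(bW)\le1+o(1)$. By the Cauchy–Schwarz inequality, the size of the second round is at most
$$\sum_b\frac{\sqrt{W\mu_b}}{2\sqrt\epsilon}\le\frac1{2\sqrt\epsilon}\Big(\sum_b\frac{\mu_b}{bW}\Big)^{1/2}\Big(\sum_bbW^2\Big)^{1/2}\le(1+o(1))\frac{M}{\sqrt{8\epsilon}}.\qquad∎$$

## F Proof of the lower bounds in Theorem 2

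### F.1 Proof of Lemma 2

Let $s$ be the slope of the chord of a window contained in $f$. The concave function $f(r)-sr$ takes the same value at both ends of the window, namely $g(s)$ minus the depth. Outside the window it is no larger. A representation whose rate is not strictly inside the window thus falls more than $\epsilon$ short of $g(s)$. This proves the first assertion and part 1.

For parts 2–4, fix for each $k$ a source whose curve contains window $k$, translated as allowed. Say that an objective $\Phi$ *serves* $k$ if, on that source, it has a maximizer with rate strictly inside the translated window. An $\epsilon$-accurate sweep must serve every $k$. We show that each objective serves at most one.

The function $\phi(r)=\Phi(r,F(r))$ is concave. Suppose that $\Phi$ serves $k$. All points of the translated window are achievable, since the curve is strictly increasing there. The maximizer has a finite value and lies on the window, since $\Phi$ is strictly increasing in $i$. For the family in question, the allowed translation changes $\Phi$ only by an additive constant. Hence $\phi$ has a finite local maximum strictly inside window $k$ of $F$, and by concavity this maximum is global.

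Suppose this happened at rates $r$ and $r'$ in different windows. A vertex of $F$ lies strictly between them, so
$$\phi\Big(\frac{r+r'}2\Big)>\Phi\Big(\frac{r+r'}2,\frac{F(r)+F(r')}2\Big)\ge\frac{\phi(r)+\phi(r')}2=\max\phi ,$$
a contradiction. ∎

### F.2 The polygons

Fix $\delta\in(0,1/4)$ and put $\epsilon'=\epsilon/(1-2\delta)$. Below, $o(1)$ refers to $m\to\infty$ and $\epsilon\to0$ with $\delta$ fixed, uniformly in the window index. We choose a function $\gamma$, the relevance gained per unit of level, as follows.

| Quantity | $N_*$ | $N_{\rm conc}$ | $N_{\rm cvx}$ | $N_{\rm lin}$ |
|---|---|---|---|---|
| $\gamma(z)$ | $2z^2/M^2$ | $1$ | $(1-\delta)z$ | $(1-\delta)^2z^2/(4\epsilon')$ |

Starting from $z_1=(1-\delta)M$, define
$$h_k=2\sqrt{\epsilon'/\gamma(z_k)},\qquad a_k=\gamma(z_k)h_k,\qquad z_{k+1}=z_k-h_k .$$
Stop before the sequence falls below $\delta M$, so that $z_{K+1}\ge\delta M>z_{K+2}$. For $k\le K$, window $k$ has two edges, each of rise $a_k/2$, at levels $z_k$ and $z_k-(1-\delta)h_k$. Joining these windows in order, starting from the origin, gives $F$.

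In all four cases, $\gamma$ is bounded below on $[\delta M,(1-\delta)M]$ by a positive constant depending only on $\delta$. Hence $h_k=o(1)$. For $z\in[z_{k+1},z_k]$, it follows that
$$\gamma(z)=(1+o(1))\gamma(z_k),\qquad z-1=(1+o(1))z_k .$$
All slopes are at most $m^{-\delta}$, and for large $m$ all levels are at least $2$.

Two edges of equal rise $a/2$ and slopes $s>s'$ form a window of depth
$$\frac a2\cdot\frac{s-s'}{s+s'}=\frac a2\tanh\Big(\frac12\ln\frac s{s'}\Big). \tag{6}$$
Since $a_kh_k=4\epsilon'$, each window has depth $(1+o(1))(1-\delta)\epsilon'$, which eventually exceeds $\epsilon$.

As $\gamma$ is nondecreasing, each step contributes at most $2\sqrt{\epsilon'}$ to the integral of $\sqrt\gamma$. Therefore
$$K+1\ge\frac1{2\sqrt{\epsilon'}}\int_{\delta M}^{(1-\delta)M}\sqrt{\gamma(z)}\,dz .$$
In the order of the table, the right side is $1-O(\delta)$ times
$$\frac M{\sqrt{8\epsilon}},\qquad\frac M{2\sqrt\epsilon},\qquad\frac{M^{3/2}}{3\sqrt\epsilon},\qquad\frac{M^2}{8\epsilon}. \tag{7}$$

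### F.3 Realizing the windows

We now verify the hypotheses of Lemma 2 by bounding the sum $S$ in (1).

*The case $N_*$.* Here $\gamma\le2$, so $K\le M/\sqrt\epsilon$. This is $m^{o(1)}$ by the extra hypothesis on $\epsilon$. For the whole polygon $F$,
$$S\le(1+o(1))\int_{\delta M}^{(1-\delta)M}\frac{2z}{M^2}\,dz+2Km^{-\delta}=1-2\delta+o(1).$$

*The case $N_{\rm lin}$.* Translate window $k$ to the origin. Its total rise is $a_k=(1-\delta)z_k$, so $S\le1-\delta+o(1)$.

For the remaining two cases, let $s_k=e^{z_k}/m$, and let $\rho_k$ be the rate at the right end of window $k$. Extend the first edge of this window leftwards to rate zero. This gives a two-edge arc $E_k\ge F$ on $[0,\rho_k]$. Its total rise is at most
$$s_k\rho_k\le\sum_{j\le k}a_je^{z_k-z_{j+1}}\le(1+o(1))\int_{z_{k+1}}^\infty\gamma(z)\,e^{z_{k+1}-z}\,dz . \tag{8}$$
The first inequality holds because both edges of window $j$ have level at least $z_{j+1}$.

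*The case $N_{\rm cvx}$.* Translate $E_k$ vertically so that it starts at the origin. By (8), its rise is at most $(1+o(1))(1-\delta)(z_{k+1}+1)$. So $S\le1-\delta+o(1)$.

*The case $N_{\rm conc}$.* Take the polygon $\min\{s_1r,E_k(r)\}$ on $[0,\rho_k]$. It starts at the origin, and it contains window $k$ without translation because $s_1r\ge F(r)$. Its first edge has level $(1-\delta)M$ and rise at most $F(\rho_k)=\sum_{j\le k}h_j\le(1-2\delta)M$. There are at most two other edges. They have level at least $\delta M$, and by (8) their total rise is at most $1+o(1)$. Hence
$$S\le\frac{1-2\delta}{1-\delta}+o(1).$$

In each case $S\le1$ eventually, so Theorem 1(b) supplies the required sources. Lemma 2 gives the bounds (7) up to a factor $1-O(\delta)-o(1)$. Letting $\delta\to0$ and combining with Propositions 2–4 proves Theorem 2. ∎

## G Proof of Proposition 5

A shift only rescales $\beta$, and an objective with $\beta=0$ has no maximizer strictly inside a window. For $\beta>0$, a maximizer of $i-\beta e^{\eta r}$ gives an optimal pair on which
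$$\tau:=\ln(ms)-\eta r=\ln(m\beta\eta)$$
does not depend on the source. If its rate is strictly inside a window, then $s$ lies between the two slopes of that window.

By the first assertion of Lemma 2, it suffices to find $\Omega(M^2/\epsilon)$ windows of depth greater than $\epsilon$, each on some $m$-class IB curve, whose ranges of $\tau$ are pairwise disjoint. Put $h=32\epsilon/M$. Then $h\to0$ and $h=m^{-o(1)}$. Take $m$ large.

*Case $\eta\le m^{-1/2}$.* For $z\in[0.6M,0.9M]$, take the window that starts at the origin and has two edges of rise $M/4$, at levels $z$ and $z-h$. It has $S\le5/6+o(1)$, and by (6) its depth is $(4+o(1))\epsilon$. On this window $\eta r\le Mm^{-0.1}<h$, so $\tau\in(z-2h,z]$. Spacing the values of $z$ by $2h$ gives $\Omega(M/h)$ disjoint ranges.

*Case $\eta>m^{-1/2}$.* For $\rho\in[m^{0.6},m^{0.7}]$, take the polygon with slope $M/(4\rho)$ on $[0,\rho]$ and half that slope on $[\rho,(1+h)\rho]$. Its levels are at least $0.3M$ and its rise is at most $(1+h)M/4$, so $S\le5/6+o(1)$. The window over $[(1-h)\rho,(1+h)\rho]$ has depth $hM/16=2\epsilon$. Since $0\le\ln(ms)\le M\le h\eta\rho$, on this window
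$$-\tau\in[(1-2h)\eta\rho,\ (1+h)\eta\rho].$$
Taking $\rho$ in a geometric progression of ratio $1+4h$ again gives $\Omega(M/h)$ disjoint ranges.

In both cases $M/h=M^2/(32\epsilon)$, which proves the claim. ∎
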